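\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\pup}{\overline{p}}
\newcommand{\pdown}{\underline{p}}
\newcommand{\kup}{\overline{\kappa}}
\newcommand{\kdown}{\underline{\kappa}}
\newcommand{\Gup}{\overline{G}}
\newcommand{\kex}{\kappa^{\mathrm{ex}}}
\newcommand{\kint}{\kappa^{\mathrm{int}}}
\newcommand{\apool}{\alpha_{\mathrm{pool}}}
\newcommand{\aex}{\alpha_{\mathrm{ex}}}
\newcommand{\aint}{\alpha_{\mathrm{int}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

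\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Underreaction without regularity in communication games under ambiguous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A maxmin receiver who listens through an ambiguous noisy channel may revise their plan once a word arrives. For quadratic loss, Bauch (2023) shows that the revision points towards the pooling action if the word is regular, meaning that its interim worst case makes an error as likely as possible. We determine the direction of the revision for every word and every increasing, strictly convex loss in Euclidean distance. We then replace regularity by a condition on the prior and the loss alone. Under this condition the receiver weakly underreacts to every word of every efficient equilibrium, whatever the vocabulary and the ambiguity, and a non-babbling interim equilibrium exists. The condition holds for uniform and centered isotropic Gaussian priors on a ball, and it is necessary in dimension one. Under quadratic loss, balls are the only convex bodies whose uniform prior guarantees such underreaction, and for a scale of radial priors we find the optimal bound on the interim reaction to irregular words without synonyms.
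\end{abstract}

\section{Introduction}
\noindent
A listener who cannot quantify the errors in a channel has to decide how far to trust what they hear. They can make this decision in advance, for all words at once, or wait until a word has arrived. For an ambiguity averse listener the two decisions can differ. In advance, a single error process has to serve as the worst case for the whole vocabulary. Afterwards, the worst case can be tailored to the word at hand. We ask in which direction this moves the listener.

\citet{Bauch} raises the question in a cheap talk game of common interest. His Theorem~1, the result closest to ours, says that under quadratic loss the interim reply to a \emph{regular} word is at least as close to the pooling action as the ex-ante reply. A word is regular if its interim worst case assigns the highest possible probability to the word having arrived by error. Regularity is therefore an assumption on the solution of the interim problem. It depends on the language and on the ambiguity, and it can fail for every informative word of an equilibrium, even for the uniform prior on a disc (Example~\ref{ex:disc}).

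We obtain underreaction without this assumption, for all increasing and strictly convex losses in Euclidean distance. Theorem~\ref{thm:direction} gives necessary and sufficient conditions for under- and overreaction to any word of any language. Our main result, Theorem~\ref{thm:main}, assumes only a \emph{ray condition} on the prior and the loss. The receiver then weakly underreacts to every word of every efficient equilibrium. In any other ex-ante or interim equilibrium, the same is true for every word that has no synonym. The theorem also provides a non-babbling interim equilibrium, whose existence \citet{Bauch} leaves open outside his example. For all losses, the ray condition covers symmetric log-concave priors on an interval, as well as uniform and centered isotropic Gaussian priors on balls of any dimension. The proof exploits the sender's incentives: in equilibrium, a word without a synonym is sent on a convex set of states that contains its own interpretation.

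Two further results delimit the phenomenon. For quadratic loss and radial priors with concavity index $\eta>-2/(L+2)$ in dimension $L$, Theorem~\ref{thm:sharp} considers an irregular word without a synonym in an ex-ante equilibrium. The interim reaction is at most $(1+\eta)/(2+(L+2)\eta)$ times the planned one, and this factor is optimal. Theorem~\ref{thm:necessity} shows that overreaction can occur in efficient equilibria. As a consequence, the ray condition is necessary in dimension one. Moreover, under quadratic loss a uniform prior guarantees underreaction in all efficient equilibria if and only if the state space is a ball.
\bigskip

The game belongs to the cheap talk literature started by \citet{CS}. It combines the Voronoi languages of \citet{JMR} with the error channel of \citet{BBK}. Preferences are those of \citet{GS}, updated prior by prior as in \citet{Pires}. Ambiguity enters cheap talk in a different way in \citet{KL}, where the sender creates it. \citet{ES08} study reactions to signals of ambiguous quality in asset markets.

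It is well known that maxmin plans need not survive updating, see \citet{ES03} and \citet{GH}. In statistics this is the gap between ex-ante and conditional $\Gamma$-minimax rules. \citet{Lim} characterizes when conditional decision making preserves the set of priors, and \citet{LP} propose dynamically consistent criteria. Our question, the sign and size of the gap in a communication equilibrium, is a different one.

Several of our tools are standard. We view the ex-ante reply as a Bayes rule against a least favorable distribution, as in \citet[Chapter~5]{Berger} and \citet{LP}. The moment inequality behind Theorem~\ref{thm:sharp} comes from an integration by parts in the style of \citet{Stein}, and the matching equilibria use the centroid condition of \citet{Lloyd}. With a large vocabulary and an unrestricted error distribution, efficient communication approaches a projection of the state onto a convex set (Lemma~\ref{lem:limit}). This resembles the trust regions that \citet{DS} obtain for a possibly adversarial adviser.
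\bigskip

Section~\ref{sec:model} sets up the game and Section~\ref{sec:equilibrium} describes best replies and equilibria. Section~\ref{sec:inconsistency} contains the theorems and examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}
\noindent
We use the model of \citet{Bauch} with the Euclidean norm. The state space $T\subseteq\R^L$ is compact and convex and has non-empty interior. The prior $\mu_0$ has a density $f_0$ that is positive in the interior of $T$ and zero outside $T$. We write $\E$ for the expectation under $\mu_0$ and $\E_C$ for the expectation conditional on a set $C$ of positive mass.

The sender observes $t\in T$ and picks a word from a finite set $W$, $\#W\ge2$, according to a measurable \emph{communication device} $\pi\colon T\to W$. With probability $1-p$ the word is delivered. With probability $p$ it is replaced by an independent draw from $G\in\Delta(W)$. The receiver applies an \emph{interpretation} $\alpha\colon W\to T$. If the action is $s$, both agents lose $\ell(\norm{t-s})$, where $\ell\colon\R_{\ge0}\to\R$ is strictly increasing and strictly convex and is normalized by $\ell(0)=0$. The loss is \emph{quadratic} if $\ell(r)=r^2$.

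The agents only know that $p\in\cP=[\pdown,\pup]\subseteq(0,1)$ and that $G$ lies in a non-empty compact set $\cG\subseteq\Delta(W)$. They minimize their worst-case expected loss. We put $\Gup(w)=\max_{G\in\cG}G(w)$.

For a set $C\subseteq T$ of positive mass and $s\in\R^L$, let
\[
\Lambda_C(s)=\E_C[\ell(\norm{t-s})],\qquad \Lambda_0=\Lambda_T,\qquad \Gamma_C=\Lambda_0-\Lambda_C .
\]
The \emph{gain} $\Gamma_C(s)$ is positive if learning $t\in C$ is good news for a receiver who plays $s$. Each $\Lambda_C$ is strictly convex. It is also differentiable, because $\ell(\norm{\cdot})$ is locally Lipschitz and almost everywhere differentiable and $\mu_0$ has a density. Projecting an action onto $T$ does not increase its distance to any state. Hence the minimizer
\[
\beta_C(\kappa)=\argmin_{s\in\R^L}\ \big\{(1-\kappa)\Lambda_C(s)+\kappa\Lambda_0(s)\big\},\qquad\kappa\in[0,1],
\]
exists, is unique and lies in $T$. This path leads from the \emph{Bayesian estimator} $\alpha_C=\beta_C(0)$ to the \emph{pooling action} $\apool=\beta_C(1)$. Under quadratic loss, $\alpha_C=\E_C[t]$ and $\beta_C(\kappa)=(1-\kappa)\alpha_C+\kappa\apool$.

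The \emph{cell} of a word $w$ is $C(w)=\pi^{-1}(w)$, and its mass is $m_w$. The word is \emph{used} if $m_w>0$. We then write $\Lambda_w,\Gamma_w,\beta_w$ for the objects attached to its cell. A used word is \emph{informative} if $\alpha_{C(w)}\ne\apool$.

\section{Equilibrium Analysis}\label{sec:equilibrium}

\subsection{Best Replies}
\noindent
Ex ante, both agents evaluate a profile by
\begin{equation}\label{eq:exante}
U(\pi,\alpha)=\max_{(p,G)\in\cP\times\cG}\ \sum_w\Big[(1-p)\,m_w\Lambda_w(\alpha(w))+p\,G(w)\Lambda_0(\alpha(w))\Big],
\end{equation}
where $m_w\Lambda_w=0$ for unused words. Given $(p,G)$, the posterior probability that a used word $w$ stems from an error is
\[
\kappa_w(p,G)=\frac{p\,G(w)}{(1-p)m_w+p\,G(w)} .
\]
Let $\kdown_w\le\kup_w<1$ be its extreme values on $\cP\times\cG$. At the interim stage, the receiver who has heard $w$ chooses $s$ to minimize
\begin{equation}\label{eq:interim}
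\max_{\kappa\in[\kdown_w,\kup_w]}\big\{(1-\kappa)\Lambda_w(s)+\kappa\Lambda_0(s)\big\}=\max_{\kappa\in[\kdown_w,\kup_w]}\big\{\Lambda_w(s)+\kappa\Gamma_w(s)\big\}.
\end{equation}
We denote the receiver's best replies to $\pi$ in \eqref{eq:exante} and \eqref{eq:interim} by $\aex$ and $\aint$. As in \citet{Bauch}, both assign $\apool$ to unused words.

The sender's choice matters only if no error occurs. A best reply to $\alpha$ therefore sends a word whose interpretation is nearest to $t$. This is required for almost all $t$ ex ante and for all $t$ at the interim stage.

The receiver's two replies lie on the same path, along which the gain is monotone.

\begin{lem}\label{lem:path}
If $\alpha_C=\apool$, then $\beta_C$ is constant. Otherwise $\Lambda_0\circ\beta_C$ and $\Gamma_C\circ\beta_C$ are continuous and strictly decreasing on $[0,1]$.
\end{lem}

\begin{proposition}\label{prop:replies}
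For every $\pi$, the replies $\aex$ and $\aint$ exist and are unique. Both equal $\apool$ at words that are not informative. There is $(p^*,G^*)\in\cP\times\conv\cG$ such that for every informative word $w$
\[
\aex(w)=\beta_w(\kex_w),\qquad\aint(w)=\beta_w(\kint_w),
\]
where $\kex_w=\kappa_w(p^*,G^*)\in[\kdown_w,\kup_w]$ and
\[
\kint_w=\begin{cases}
\kup_w&\text{if }\Gamma_w(\beta_w(\kup_w))\ge0,\\
\kdown_w&\text{if }\Gamma_w(\beta_w(\kdown_w))\le0,\\
\text{the zero of }\Gamma_w\circ\beta_w&\text{otherwise.}
\end{cases}
\]
\end{proposition}

Since $\kup_w<1$, neither reply to an informative word is the pooling action.

\subsection{Equilibria and Synonyms}

\begin{definition}
A profile $(\pi,\alpha)$ is an \emph{ex-ante equilibrium} (\emph{interim equilibrium}) if $\pi$ is an ex-ante (interim) best reply to $\alpha$ and $\alpha=\aex$ ($\alpha=\aint$). It is \emph{non-babbling} if some word is informative. An \emph{efficient equilibrium} is a minimizer of $U$. A word $v\neq w$ is a \emph{synonym} of $w$ if $\alpha(v)=\alpha(w)$.
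\end{definition}

If $\pi$ is a best reply to $\alpha$ and $w$ has no synonym, then $C(w)$ agrees up to a null set with the Voronoi cell
\[
\{t\in T:\norm{t-\alpha(w)}\le\norm{t-\alpha(v)}\text{ for all }v\in W\},
\]
and we identify the two. This set is compact and convex and contains a neighborhood of $\alpha(w)$ in $T$. In particular, $w$ is used.

For a non-empty compact set $A\subseteq T$, let $Q(A)=\E[\ell(\dist(t,A))]$. We have $Q(\alpha(W))\le\Lambda_0(\alpha(w))$ for every $w$. Inserting the sender's best reply into \eqref{eq:exante} thus gives
\begin{equation}\label{eq:reduced}
\min_\pi U(\pi,\alpha)=(1-\pup)\,Q(\alpha(W))+\pup\,\max_{G\in\cG}\sum_wG(w)\Lambda_0(\alpha(w)).
\end{equation}

\begin{lem}\label{lem:synonyms}
Let $\Psi\colon\R^W\to\R$ be continuous and non-decreasing in each coordinate. Then
\[
\alpha\mapsto(1-\pup)\,Q(\alpha(W))+\Psi\big((\Lambda_0(\alpha(w)))_{w\in W}\big)
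\]
attains its minimum on $T^W$. At any minimizer, no word with $\alpha(w)\ne\apool$ has a synonym.
\end{lem}

Consequently, efficient equilibria exist and have no synonyms away from the pooling action. They answer unused words with $\apool$, so they are indeed ex-ante equilibria.

\section{Dynamic Inconsistency}\label{sec:inconsistency}

\subsection{The Direction of the Revision}
\noindent
We measure the strength of a reaction by its expected loss under the prior.

\begin{definition}
Given $\pi$, the receiver \emph{underreacts} to $w$ if $\Lambda_0(\aint(w))\le\Lambda_0(\aex(w))$, and does so \emph{strictly} if the inequality is strict. If it fails, the receiver \emph{overreacts}. A word is \emph{regular} if it is unused or $\aint(w)=\beta_w(\kup_w)$.
\end{definition}

Under quadratic loss, $\Lambda_0(s)=\Lambda_0(\apool)+\norm{s-\apool}^2$. Underreaction then means
\begin{equation}\label{eq:distance}
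\norm{\aint(w)-\apool}\le\norm{\aex(w)-\apool},
\end{equation}
and both notions are those of \citet{Bauch}. For other losses, underreaction is still equivalent to \eqref{eq:distance} if the prior is rotation invariant. The same holds if $L=1$, where both replies lie on the same side of $\apool$.

\begin{thm}\label{thm:direction}
Let $\pi$ be any communication device and $w$ an informative word.
\begin{enumerate}[(i)]
\item The receiver strictly underreacts to $w$ if and only if $\Gamma_w(\aex(w))>0$ and $\kex_w<\kup_w$.
\item The receiver overreacts to $w$ if and only if $\Gamma_w(\aex(w))<0$ and $\kex_w>\kdown_w$.
\item In all other cases $\aint(w)=\aex(w)$.
\end{enumerate}
The receiver underreacts to every regular word. Moreover, the set $S$ of informative words with $\kex_w=\kup_w$ satisfies $\sum_{w\in S}\Gup(w)\le1$.
\end{thm}

If the gain at the planned action is positive, the interim receiver fears that the word is an error. If it is negative, the receiver fears that the word is \emph{true} and is drawn towards the estimator of its cell.

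Theorem~\ref{thm:direction} contains the weak inequality of \citet[Theorem~1]{Bauch}. That theorem also asserts strictness for all words, provided that all words are regular and informative and $\#\cG\ge2$. This assertion needs a correction, see Example~\ref{ex:interval}. Under those hypotheses, underreaction is strict exactly outside $S$. As $\#\cG\ge2$ implies $\sum_w\Gup(w)>1$, it is strict for at least one word, which is what Bauch's proof establishes. If $\cG=\Delta(W)$, it is strict for all words but at most one.

\subsection{The Ray Condition}
\noindent
A unit vector $\theta$ is \emph{outward} at $z\in T$ if $\theta\cdot\nabla\Lambda_0(z)\ge0$. The next condition asks that the prior not be too dispersed along outward rays. It does not involve $W$, $\cP$ or $\cG$.

\begin{definition}
The pair $(\mu_0,\ell)$ satisfies the \emph{ray condition} if, for every $z\in T$ and almost every $\theta$ that is outward at $z$,
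\begin{equation}\label{eq:ray}
\int_0^\infty\big(\ell(r)-\Lambda_0(z)\big)\,r^{L-1}f_0(z+r\theta)\dd r\le0 .
\end{equation}
\end{definition}

Here the unit sphere carries its surface measure, which is the counting measure if $L=1$. On an interval, the condition reads $\E[\ell(t-z)\mid t\ge z]\le\E[\ell(|t-z|)]$ for $\apool\le z<\max T$, together with its mirror image on the left of $\apool$.

For $\eta\in\R$, call the prior \emph{$\eta$-radial} if $T$ is a ball of radius $R$ around the origin and $f_0(t)=h(\norm{t}^2)$ in its interior, where $h\colon[0,R^2)\to(0,\infty)$ is continuous and non-increasing and $h^\eta/\eta$ is concave. For $\eta=0$ we require $\log h$ to be concave. The class grows as $\eta$ decreases. The uniform prior on a ball is $\eta$-radial for every $\eta$. After truncation to a ball, a centered isotropic Gaussian is $0$-radial, and a centered isotropic Student distribution with $\nu$ degrees of freedom is $\eta$-radial for $\eta=-2/(\nu+L)$.

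\begin{proposition}\label{prop:priors}
The ray condition holds in each of the following cases.
\begin{enumerate}[(a)]
\item $L=1$, the density is symmetric and log-concave, and $\ell$ is arbitrary.
\item The prior is $0$-radial, and $L$ and $\ell$ are arbitrary.
\item The prior is $\eta$-radial with $\eta\ge-1/(L+1)$, and the loss is quadratic.
\end{enumerate}
\end{proposition}

Case (c) includes the truncated Student priors with $\nu\ge L+2$.

\subsection{Underreaction without Regularity}
\noindent
The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $(\mu_0,\ell)$ satisfy the ray condition, and let $W$, $\cP$ and $\cG$ be arbitrary.
\begin{enumerate}[(i)]
\item In every efficient equilibrium, the receiver underreacts to every word. In every ex-ante equilibrium, the receiver underreacts to every word without a synonym. In both statements, underreaction is strict if and only if the word is informative and does not belong to the set $S$ of Theorem~\ref{thm:direction}.
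\item In every interim equilibrium, every word without a synonym is regular, so the receiver underreacts to it.
\item There is a non-babbling interim equilibrium in which all words are regular.
\end{enumerate}
\end{thm}

The proof compares the equilibrium action $s$ of an informative word with the point $z$ of its cell $C$ that is best under the prior. Since $s$ belongs to $C$, it does worse than $z$ under the prior. The receiver accepts this only because $s$ does better than $z$ on $C$. Finally, $C$ is a union of outward segments starting at $z$, so the ray condition applies there. Together,
\begin{equation}\label{eq:chain}
\Lambda_C(s)\le\Lambda_C(z)\le\Lambda_0(z)<\Lambda_0(s),
\end{equation}
and the gain at $s$ is positive.

\subsection{Irregular Words under Quadratic Loss}
\noindent
The words covered by part (i) need not be regular. For radial priors, where $\apool=0$, we can say how much of the planned reaction to an irregular word can survive.

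\begin{thm}\label{thm:sharp}
Let the loss be quadratic, let $\eta>-2/(L+2)$ and put
\[
\vartheta=\frac{1+\eta}{2+(L+2)\eta}.
\]
\begin{enumerate}[(i)]
\item If the prior is $\eta$-radial, then in every ex-ante equilibrium every irregular word without a synonym satisfies $\norm{\aint(w)}\le\vartheta\,\norm{\aex(w)}$.
\item For every $\vartheta'<\vartheta$ there are an $\eta$-radial prior, sets $W,\cP,\cG$ and an ex-ante equilibrium without synonyms in which an irregular word satisfies $\norm{\aint(w)}>\vartheta'\norm{\aex(w)}$.
\end{enumerate}
For the uniform prior on a ball, both statements hold with $\vartheta=1/(L+2)$.
\end{thm}

Under a truncated isotropic Gaussian prior, for instance, the receiver gives up at least half of the planned reaction to such a word. Note that $\vartheta\le1$ if and only if $\eta\ge-1/(L+1)$. For smaller $\eta$, part (ii) produces overreaction in ex-ante equilibria without synonyms, which we do not claim to be efficient. Hence the threshold in Proposition~\ref{prop:priors}(c) is optimal in every dimension.

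\subsection{Overreaction in Efficient Equilibria}
\noindent
Some restriction on the prior is needed even for efficient equilibria.

\begin{thm}\label{thm:necessity}
Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item $L=1$ and the ray condition fails.
\item The loss is quadratic, and the conditional expectation of $\norm{t-\apool}^2$ given the direction of $t-\apool$ is not almost surely constant.
\end{enumerate}
Then there are $p\in(0,1)$ and $N_0$ such that, for $\#W\ge N_0$, $\cP=\{p\}$ and $\cG=\Delta(W)$, every efficient equilibrium has a word to which the receiver overreacts.
\end{thm}

Say that underreaction is \emph{universal} for $(\mu_0,\ell)$ if, for all $W$, $\cP$ and $\cG$, the receiver underreacts to every word of every efficient equilibrium.

\begin{cor}\label{cor:iff}
If $L=1$, underreaction is universal if and only if the ray condition holds. If the prior is uniform on $T\subseteq\R^L$ and the loss is quadratic, underreaction is universal if and only if $T$ is a ball.
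\end{cor}

Overreaction thus occurs on a square and on every ellipse that is not a disc. With a rich vocabulary, however, it requires a minimum amount of noise.

\begin{proposition}\label{prop:small}
For every prior and every loss there are $p_1>0$ and $N_1$ with the following property. If $\pup\le p_1$ and $\#W\ge N_1$, then for every $\cG$ the receiver underreacts to every word of every efficient equilibrium.
\end{proposition}

\subsection{Examples}
\noindent
In both examples the prior is uniform, the loss is quadratic and $\cP=\{p\}$.

\begin{example}[No informative word is regular]\label{ex:disc}
Let $T$ be the unit disc, $W=\{0,1,\dots,N\}$ and $\cG=\Delta(W)$. Word $0$ is interpreted as the origin, and the other words as equally spaced points on the circle of radius $\frac12$. The sender uses the Voronoi cells. For large $N$ this is an ex-ante equilibrium for a suitable $p$, which tends to $\frac3{11}$. All $N$ informative words are then irregular, so the theorem of \citet{Bauch} covers none of them. Theorem~\ref{thm:main} covers all of them. The revision is large: the norm of the action drops from $\frac12$ to a value that tends to $\frac5{224}$.
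\end{example}

\begin{example}[The two qualifications in Theorem~\ref{thm:main}(i)]\label{ex:interval}
Let $T=[-\frac12,\frac12]$.
\begin{enumerate}[(a)]
\item Let the sender report the sign of $t$ with words $w_-$ and $w_+$, and let $\cG=\{G:G(w_+)\ge\frac12\}$. Both words are regular and informative, and $\aex(w_\pm)=\pm\frac{1-p}4$. Nevertheless $\aint(w_-)=\aex(w_-)$. So $S$ can be non-empty although $\#\cG\ge2$.
\item Let the sender report with four words which quarter of $T$ contains $t$, and let $\cG=\Delta(W)$ and $p>\frac23$. The ex-ante reply is $-\frac{1-p}4$ to both left words and $\frac{1-p}4$ to both right words. This is an ex-ante equilibrium with synonyms. The receiver overreacts to the two outer words, although the ray condition holds.
\end{enumerate}
\end{example}

\section{Conclusion \& Discussion}\label{sec:conclusion}
\noindent
Whether a maxmin receiver retreats from their plan depends on whether a correctly transmitted word is good news at the planned action. In equilibrium the sender's incentives tie actions to cells, and the question becomes one about the shape of the prior. Under the ray condition, underreaction in efficient equilibria needs no assumption on the vocabulary, the level of noise or the extent of ambiguity. On an interval this condition is exact.

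For $L\ge2$ our sufficient and necessary conditions meet for uniform priors under quadratic loss, but we have no characterization for general priors. In particular, we leave open whether underreaction is universal for all rotation invariant log-concave priors, a larger class than the $0$-radial ones. We also leave open the existence of non-babbling interim equilibria without the ray condition, and the case of channels whose error distribution depends on the word sent.

\appendix
\setcounter{lem}{0}
\renewcommand{\thelem}{\Alph{section}\arabic{lem}}

\section{Proofs and Calculations}
\noindent
Every neighborhood of a point of $T$ has positive mass. Hence
\begin{equation}\label{eq:Qstrict}
Q(A')<Q(A)\quad\text{for non-empty compact sets }A\subsetneq A'\subseteq T.
\end{equation}
We also use that the non-empty compact subsets of $T$ form a compact space under the Hausdorff distance. The finite sets are dense in this space and $Q$ is continuous on it.

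\begin{proof}[Proof of Lemma~\ref{lem:path}]
A common minimizer of $\Lambda_C$ and $\Lambda_0$ minimizes all their convex combinations, which gives the first claim. Let $\alpha_C\ne\apool$. The path is continuous by uniqueness of the minimizer and compactness of $T$. Take $\kappa<\kappa'$ and put $s=\beta_C(\kappa)$ and $s'=\beta_C(\kappa')$. If $s=s'$, the two first-order conditions force $\nabla\Lambda_C(s)=\nabla\Lambda_0(s)=0$ and thus $\alpha_C=\apool$. So $s\ne s'$. With $x=\Lambda_C(s')-\Lambda_C(s)$ and $y=\Lambda_0(s')-\Lambda_0(s)$, optimality gives
\[
(1-\kappa)x+\kappa y>0>(1-\kappa')x+\kappa'y .
\]
It follows that $y<x$, that is, $\Gamma_C(s')<\Gamma_C(s)$. Then also $y\le(1-\kappa')x+\kappa'y<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replies}]
\emph{Ex-ante reply.} The set $\mathcal D=\{pG:p\in\cP,\ G\in\conv\cG\}\subseteq\R^W$ is compact and convex. The function
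\[
F(\alpha,g)=\sum_w\Big[\Big(1-\sum_vg_v\Big)m_w\Lambda_w(\alpha(w))+g_w\Lambda_0(\alpha(w))\Big]
\]
is continuous on $T^W\times\mathcal D$, convex in $\alpha$ and affine in $g$, and $U(\pi,\alpha)=\max_{g\in\mathcal D}F(\alpha,g)$. By the minimax theorem \citep{Sion}, $\min_\alpha\max_gF=\max_g\min_\alpha F$, with all extrema attained. Let $g^*=p^*G^*$ attain the maximum on the right. Every minimizer of $U(\pi,\cdot)$ then minimizes $F(\cdot,g^*)$. This problem separates across words, and at a used word its only solution is $\beta_w(\kappa_w(p^*,G^*))$. Since $\kappa_w$ is monotone in $G(w)$, this weight lies in $[\kdown_w,\kup_w]$. Assigning $\apool$ to the unused words does not increase $U$.

\emph{Interim reply.} Let $w$ be informative. By Lemma~\ref{lem:path}, $\kint_w$ is well defined. Put $s=\beta_w(\kint_w)$. In each of the three cases, $\kint_w$ maximizes $\Lambda_w(s)+\kappa\Gamma_w(s)$ over $[\kdown_w,\kup_w]$. Moreover, $s$ is the unique minimizer of $\Lambda_w+\kint_w\Gamma_w$. Hence $s$ is the unique minimizer of \eqref{eq:interim}. If $w$ is used but not informative, then $\beta_w\equiv\apool$ and both replies equal $\apool$.
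\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:synonyms}]
The function is continuous on a compact set. Suppose that $\alpha(w)=\alpha(v)\ne\apool$ with $v\ne w$. Move $\alpha(w)$ to a point of the segment between $\alpha(w)$ and $\apool$ that is not in $\alpha(W)$. This lowers $\Lambda_0(\alpha(w))$, so $\Psi$ does not increase. It also enlarges the set of actions, so $Q$ strictly decreases by \eqref{eq:Qstrict}. Thus $\alpha$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direction}]
By Lemma~\ref{lem:path}, strict underreaction means $\kint_w>\kex_w$ and overreaction means $\kint_w<\kex_w$. The function $\phi=\Gamma_w\circ\beta_w$ is strictly decreasing, and Proposition~\ref{prop:replies} gives
\begin{equation}\label{eq:signs}
\kint_w<\kup_w\ \Rightarrow\ \phi(\kint_w)\le0,\qquad\quad\kint_w>\kdown_w\ \Rightarrow\ \phi(\kint_w)\ge0 .
\end{equation}
If $\kint_w>\kex_w$, then $\kex_w<\kup_w$ and $\phi(\kex_w)>\phi(\kint_w)\ge0$. Conversely, let $\phi(\kex_w)>0$ and $\kex_w<\kup_w$. If we had $\kint_w\le\kex_w$, then $\kint_w<\kup_w$ and $\phi(\kint_w)>0$, contradicting \eqref{eq:signs}. This proves (i). Part (ii) is symmetric, and (iii) is the remaining case $\kint_w=\kex_w$.

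A regular informative word has $\kint_w=\kup_w\ge\kex_w$, and at words that are not informative the two replies agree. Finally, $\kappa_w(p,G)$ is non-decreasing in $p$ and strictly increasing in $G(w)$. So $w\in S$ implies $G^*(w)=\Gup(w)$, and $\sum_{w\in S}\Gup(w)\le\sum_wG^*(w)=1$.
\end{proof}

The next lemma is needed for Proposition~\ref{prop:priors}(c) and Theorem~\ref{thm:sharp}. From now on we write $V=\E[\norm{t}^2]$. If the loss is quadratic and $\apool=0$, then $\Lambda_0(s)=V+\norm{s}^2$ and
\begin{equation}\label{eq:gain}
\Gamma_C(s)=V-\E_C[\norm{t}^2]+2\,s\cdot\alpha_C .
\end{equation}

\begin{lem}\label{lem:moment}
Let the prior be $\eta$-radial with $\eta>-2/(L+2)$, and let $\vartheta$ be as in Theorem~\ref{thm:sharp}. Let $z\in T$, let $\theta$ be a unit vector with $\theta\cdot z\ge0$, and put $t_r=z+r\theta$. Then for all $\rho\ge0$
\begin{equation}\label{eq:raymoment}
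\int_0^\rho\big(\norm{t_r}^2-V-2\vartheta\,z\cdot t_r\big)\,r^{L-1}f_0(t_r)\dd r\le0 .
\end{equation}
Consequently, every compact convex set $C\subseteq T$ of positive mass satisfies
\begin{equation}\label{eq:moment}
\E_C[\norm{t}^2]-V\le2\vartheta\,\dist(0,C)\,\norm{\E_C[t]} .
\end{equation}
\end{lem}

\begin{proof}
Put $n=L/2$ and $X=R^2$, and for $x\in(0,X)$ define
\[
H(x)=\frac1{2x^n}\int_0^x(V-y)\,y^{n-1}h(y)\dd y .
\]
The density of $\norm{t}^2$ is proportional to $y^{n-1}h(y)$, so the integral over $(0,X)$ vanishes. Its integrand changes sign once, from positive to negative. Hence $H\ge0$. Furthermore, $H$ is bounded and continuously differentiable, with
\begin{equation}\label{eq:ode}
LH(x)+2xH'(x)=(V-x)h(x).
\end{equation}

\emph{Step 1: $-H'\le\vartheta h$.} Put $\gamma=n/(1+(n+1)\eta)>0$ and $B=V/\gamma>0$. Then $2\vartheta-1=-\gamma\eta$ and $n-(n+1)\gamma\eta=\gamma$. By \eqref{eq:ode}, the function $D(x)=2x^{n+1}(\vartheta h(x)+H'(x))$ can be written as
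\begin{equation}\label{eq:D}
D(x)=\gamma x^nh(x)(B-\eta x)-n\int_0^x(V-y)\,y^{n-1}h(y)\dd y .
\end{equation}
We have to show $D\ge0$. Clearly $D(0+)=0$.

Let $u=h^\eta/\eta$, or $u=\log h$ if $\eta=0$. This function is concave and non-increasing. So $h$ and $D$ are locally Lipschitz on $(0,X)$, and the right derivative $u'=h^{\eta-1}h'$ is non-positive and non-increasing. Differentiating \eqref{eq:D} gives, almost everywhere,
\[
D'=\gamma x^n\big(h+(B-\eta x)h'\big)=\gamma x^nh^{1-\eta}M,\qquad\text{where } M=h^\eta+(B-\eta x)u' .
\]
Since $(h^\eta)'=\eta u'$, we have $\mathrm dM=(B-\eta x)\dd u'$ as Stieltjes measures. Thus $M$ is non-increasing on the interval where $B-\eta x\ge0$.

If $\eta X\le B$, then $M$ is non-increasing on all of $(0,X)$. So $D$ is first non-decreasing and then non-increasing, where either phase may be empty. By \eqref{eq:D}, $D(X-)=\gamma X^nh(X-)(B-\eta X)\ge0$. Hence $D\ge0$.

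If $\eta X>B$, then $\eta>0$. On $[B/\eta,X)$ we have $M\ge h^\eta>0$, and on $(0,B/\eta]$ the function $M$ is non-increasing. So $M>0$ throughout, and again $D\ge0$.

\emph{Step 2: Integration along a ray.} We may assume that $t_r$ lies in the interior of $T$ for $0<r<\rho$. Put $x=\norm{t_r}^2$. Then $r\,\mathrm dx/\mathrm dr=2(x-z\cdot t_r)$ and $z\cdot t_r\ge0$. By \eqref{eq:ode} and Step~1,
\begin{align*}
\frac{\mathrm d}{\mathrm dr}\big[r^LH(x)\big]&=r^{L-1}\big[(V-x)h(x)-2H'(x)\,z\cdot t_r\big]\\
&\le r^{L-1}h(x)\big[V-x+2\vartheta\,z\cdot t_r\big].
\end{align*}
The function $r^LH(x)$ is non-negative and tends to $0$ as $r\to0$. Integrating gives \eqref{eq:raymoment}.

\emph{Step 3: Convex sets.} Let $z$ be the point of $C$ nearest to the origin. Then $C$ is a union of segments that start at $z$ and have directions $\theta$ with $\theta\cdot z\ge0$. In polar coordinates around $z$, \eqref{eq:raymoment} yields $\E_C[\norm{t}^2]-V\le2\vartheta\,z\cdot\E_C[t]$. As $\vartheta>0$, the Cauchy--Schwarz inequality gives \eqref{eq:moment}.
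\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
In case (a) we may take $T=[-R,R]$. In all cases $\Lambda_0$ depends only on the norm of its argument and is strictly convex. So $\apool=0$, and $\theta$ is outward at $z$ if and only if $\theta\cdot z\ge0$. Fix such a pair. Then $\norm{z+r\theta}\ge r$, so only $r<R$ contributes to \eqref{eq:ray}.

In cases (a) and (b), the ratio $q(r)=f_0(z+r\theta)/f_0(r\theta)\in[0,1]$ is non-increasing on $[0,R)$. In case (a) this holds because the concave function $\log f_0$ has non-increasing increments. In case (b), extend $h$ by zero. Then
\[
\log q(r)=\log h\big(r^2+d(r)\big)-\log h(r^2),\qquad d(r)=2r\,\theta\cdot z+\norm{z}^2\ge0 .
\]
The difference $\log h(x+d)-\log h(x)$ is non-increasing in $x$ by concavity and in $d$ by monotonicity, and $d(r)$ is non-decreasing.

Under the prior, $\norm{t}$ has a density proportional to $r^{L-1}f_0(r\theta)$. Since $\Lambda_0(z)\ge\Lambda_0(0)=\E[\ell(\norm{t})]$, the integral in \eqref{eq:ray} is at most a positive multiple of the covariance of $\ell(\norm{t})$ and $q(\norm{t})$. This covariance is non-positive because $\ell$ is increasing and $q$ is non-increasing.

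In case (c) we have $\vartheta\le1$ and $z\cdot t_r\ge0$, so that
\[
r^2-\Lambda_0(z)=\norm{t_r}^2-V-2\,z\cdot t_r\le\norm{t_r}^2-V-2\vartheta\,z\cdot t_r .
\]
Now \eqref{eq:ray} follows from \eqref{eq:raymoment}.
\end{proof}

\begin{lem}\label{lem:key}
Assume the ray condition. Let $C\subseteq T$ be compact and convex, with positive mass and $\alpha_C\ne\apool$. Let $s=\beta_C(\kappa)$ for some $\kappa<1$. If $C$ contains a neighborhood of $s$ in $T$, then $\Gamma_C(s)>0$.
\end{lem}

\begin{proof}
Let $z$ minimize $\Lambda_0$ on $C$. We verify the three inequalities in \eqref{eq:chain}.

By Lemma~\ref{lem:path}, $s\ne\apool$. A small step from $s$ towards $\apool$ stays in $C$ and lowers $\Lambda_0$. Hence $\Lambda_0(z)<\Lambda_0(s)$.

The definition of $s$ gives $(1-\kappa)(\Lambda_C(s)-\Lambda_C(z))\le\kappa(\Lambda_0(z)-\Lambda_0(s))\le0$. Hence $\Lambda_C(s)\le\Lambda_C(z)$.

For a unit vector $\theta$, let $\rho(\theta)=\max\{r\ge0:z+r\theta\in C\}$. As $C$ is convex, polar coordinates around $z$ give
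\[
\mu_0(C)\big(\Lambda_C(z)-\Lambda_0(z)\big)=\int\!\int_0^{\rho(\theta)}\big(\ell(r)-\Lambda_0(z)\big)\,r^{L-1}f_0(z+r\theta)\dd r\dd\theta .
\]
Every $\theta$ with $\rho(\theta)>0$ is outward, because $z$ minimizes $\Lambda_0$ on $C$. If $\ell(\rho(\theta))\le\Lambda_0(z)$, the inner integrand is non-positive. Otherwise it is non-negative beyond $\rho(\theta)$, so the inner integral is at most the one in \eqref{eq:ray}. Thus almost all inner integrals are non-positive, and $\Lambda_C(z)\le\Lambda_0(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Words that are not informative are regular and have $\aint(w)=\aex(w)$. So only informative words need attention.

(i) Let $w$ be an informative word without a synonym in an ex-ante equilibrium. Lemma~\ref{lem:key} applies to its Voronoi cell and to $s=\beta_w(\kex_w)$, and gives $\Gamma_w(\aex(w))>0$. By Theorem~\ref{thm:direction}, the receiver underreacts, and does so strictly if and only if $w\notin S$. In an efficient equilibrium, no informative word has a synonym, by \eqref{eq:reduced} and Lemma~\ref{lem:synonyms}.

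(ii) In an interim equilibrium the same argument gives $\Gamma_w(\aint(w))>0$. By \eqref{eq:signs}, $\kint_w=\kup_w$.

(iii) Let $\alpha$ minimize
\[
\overline J(\alpha)=(1-\pup)\,Q(\alpha(W))+\pup\sum_w\Gup(w)\Lambda_0(\alpha(w)).
\]
Let $\pi(t)$ be the first word, in some fixed order, whose interpretation is nearest to $t$. By Lemma~\ref{lem:synonyms}, words with $\alpha(w)\ne\apool$ have no synonym and are therefore used. So unused words are answered with $\apool$. For every $\alpha'$,
\[
\overline J(\alpha')\le\sum_w\Big[(1-\pup)m_w\Lambda_w(\alpha'(w))+\pup\,\Gup(w)\Lambda_0(\alpha'(w))\Big],
\]
with equality at $\alpha'=\alpha$. Hence $\alpha$ minimizes the right-hand side, and $\alpha(w)=\beta_w(\kup_w)$ for all used words. If $w$ is informative, then $\alpha(w)\ne\apool$, so $w$ has no synonym. Lemma~\ref{lem:key} then gives $\Gamma_w(\beta_w(\kup_w))>0$. By Proposition~\ref{prop:replies}, $\alpha=\aint$. Thus $(\pi,\alpha)$ is an interim equilibrium in which all words are regular.

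It remains to exclude $\alpha\equiv\apool$. Choose a unit vector $\theta$ pointing from $\apool$ to another point in the interior of $T$, and let $C=\{t\in T:\theta\cdot(t-\apool)>0\}$. This set has positive mass, and
\[
\theta\cdot\nabla\Lambda_C(\apool)=-\E_C\Big[\ell'(\norm{t-\apool})\,\frac{\theta\cdot(t-\apool)}{\norm{t-\apool}}\Big]<0 .
\]
Starting from the constant interpretation, move one action to $\apool+\varepsilon\theta$. Letting the types in $C$ use it shows that $Q$ falls by at least a positive multiple of $\varepsilon$ for small $\varepsilon>0$. The second term of $\overline J$ rises by $o(\varepsilon)$, since $\nabla\Lambda_0(\apool)=0$. So the constant interpretation does not minimize $\overline J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) An irregular word is informative and has $\kint_w<\kup_w$. By \eqref{eq:signs}, $\Gamma_w(\aint(w))\le0$. Let $C$ be its Voronoi cell. The action $\aint(w)$ is a positive multiple of $\alpha_C\neq0$, and $\aex(w)\in C$. So \eqref{eq:gain} and \eqref{eq:moment} give
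\[
2\norm{\aint(w)}\,\norm{\alpha_C}\le\E_C[\norm{t}^2]-V\le2\vartheta\,\norm{\aex(w)}\,\norm{\alpha_C}.
\]
For the uniform prior, let $\eta\to\infty$.

(ii) \emph{Step 1: An extremal distribution.} Let $h(x)=(1-\eta x)^{1/\eta}$, or $h(x)=e^{-x}$ if $\eta=0$. Put $X=1/\eta$ if $\eta>0$ and $X=\infty$ otherwise. Let $\mu$ have a density proportional to $h(\norm{t}^2)$ on $\{\norm{t}^2<X\}$. Its second moment is finite because $\eta>-2/(L+2)$. Let $\mathbf e$ be the first unit vector. For $0\le a<\sqrt X$ put $m(a)=\mu(t_1\ge a)$ and $c(a)=\E_\mu[t_1\mid t_1\ge a]>a$.

The vector field $(t-a\mathbf e)(1-\eta\norm{t}^2)h(\norm{t}^2)$ has divergence
\[
\big[L-(2+(L+2)\eta)\norm{t}^2+2(1+\eta)\,a\,t_1\big]\,h(\norm{t}^2).
\]
It has no flux through $\{t_1=a\}$. If $X<\infty$, it vanishes on $\{\norm{t}^2=X\}$. If $X=\infty$, its flux through any part of the sphere of radius $r$ is $O(r^{L+2}h(r^2))$, which tends to $0$. So the divergence integrates to zero over $\{t_1\ge a\}$. By symmetry, the case $a=0$ gives $\E_\mu[\norm{t}^2]=L/(2+(L+2)\eta)$. Hence
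\begin{equation}\label{eq:halfspace}
\E_\mu[\norm{t}^2\mid t_1\ge a]-\E_\mu[\norm{t}^2]=2\vartheta\,a\,c(a).
\end{equation}
For the claim on uniform priors, let $\mu$ be uniform on the unit ball and $X=1$. The field $(t-a\mathbf e)(1-\norm{t}^2)$ gives \eqref{eq:halfspace} with $\vartheta=1/(L+2)$, and the rest of the proof is the same.

Put $\xi(b)=m(b)(c(b)/b-1)>0$. We choose $0<b\le a<\sqrt X$ such that
\begin{equation}\label{eq:choice}
\min\Big\{a,\ \frac{2a^2m(a)c(a)}{b^2\,\xi(b)}\Big\}<\vartheta a<c(a).
\end{equation}
If $\vartheta>1$, any small $a=b$ will do, because $c(0)>0$. If $\vartheta\le1$, the right inequality always holds. For the left one, fix $b$ and let $a\to\sqrt X$, noting that $a\,m(a)c(a)\le\E_\mu[t_1^2\,\mathbf 1_{t_1\ge a}]\to0$.

If $X<\infty$, let $\mu_0=\mu$. Otherwise let $\mu_0$ be $\mu$ conditioned on the ball of radius $R>a$. This prior is $\eta$-radial.

\emph{Step 2: A language of slabs.} Let $s_1\le\dots\le s_N$ minimize $\E[\min_i(t_1-s_i)^2]$ over $[-b,a]^N$. The points are distinct, since moving a duplicate to a new position lowers the value. Let $W=\{1,\dots,N\}$ and $\alpha(i)=s_i\mathbf e$, and let $\pi$ be a best reply. Its cells are slabs. By symmetry their centroids have the form $c_i\mathbf e$. Varying $s_i$ with the cells held fixed shows that $s_i$ is the point of $[-b,a]$ nearest to $c_i$. In particular, $s_i=c_i$ for $1<i<N$.

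As $N\to\infty$, the minimal value tends to $\E[\dist(t_1,[-b,a])^2]$. Since $t_1$ has a positive density on $[-b,a]$, the length of the longest subinterval without any $s_i$ tends to zero. The outer cells therefore converge to $\{t_1\le-b\}$ and $\{t_1\ge a\}$. For large $N$ it follows that $c_1<s_1=-b$ and $c_N>s_N=a$, and that $|s_j|\le b/2$ for some word $j$.

\emph{Step 3: The channel.} Put $\xi_i=m_i(c_i/s_i-1)>0$ for $i\in\{1,N\}$ and $\xi_i=0$ otherwise. Define $p$, $G^*$ and $\cG$ by
\[
\frac p{1-p}=\xi_1+\xi_N,\qquad G^*(i)=\frac{\xi_i}{\xi_1+\xi_N},
\]
\[
\cG=\Big\{G\in\Delta(W):\sum_iG(i)s_i^2\le\sum_iG^*(i)s_i^2\Big\},
\]
and let $\cP=\{p\}$. Then $(1-\kappa_i(p,G^*))c_i=m_ic_i/(m_i+\xi_i)=s_i$, so $\alpha$ is a best reply to $(p,G^*)$. By construction, $G^*$ is a worst case for $\alpha$. Hence $\alpha=\aex$, and $(\pi,\alpha)$ is an ex-ante equilibrium without synonyms.

\emph{Step 4: The interim reply to word $N$.} We have $\sum_iG^*(i)s_i^2\ge b^2$. So $\cG$ contains the point mass at $j$, and also the distribution that puts weight $b^2/(2a^2)$ on $N$ and the rest on $j$. Together with $\kup_N\ge\kex_N$, this yields
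\[
\norm{\beta_N(\kdown_N)}=c_N,\qquad\norm{\beta_N(\kup_N)}\le\min\Big\{a,\ \frac{2a^2m_Nc_N}{b^2\,\xi_1}\Big\}.
\]
By \eqref{eq:gain}, $\Gamma_N(\sigma\mathbf e)=0$ for $\sigma=(\E_{C(N)}[\norm{t}^2]-V)/(2c_N)$. Let $N\to\infty$ and afterwards, if $X=\infty$, let $R\to\infty$. Then $(m_N,c_N,\xi_1)\to(m(a),c(a),\xi(b))$, and $\sigma\to\vartheta a$ by \eqref{eq:halfspace}. By \eqref{eq:choice}, we can therefore choose $R$ and $N$ such that $\sigma>\vartheta'a$ and
\[
\norm{\beta_N(\kup_N)}<\sigma<\norm{\beta_N(\kdown_N)}.
\]
By Proposition~\ref{prop:replies}, word $N$ is irregular and $\norm{\aint(N)}=\sigma>\vartheta'\norm{\aex(N)}$.
\end{proof}

For Theorem~\ref{thm:necessity} we need the limit of efficient equilibria as the vocabulary grows. Put $y_0=\Lambda_0(\apool)$, $y_1=\max_T\Lambda_0$ and $K_y=\{s\in T:\Lambda_0(s)\le y\}$.

\begin{lem}\label{lem:limit}
For every $y\in(y_0,y_1)$ there is $p\in(0,1)$ with the following property. Along any sequence of efficient equilibria with $\cP=\{p\}$, $\cG=\Delta(W)$ and $\#W\to\infty$, the sets $\alpha(W)$ converge to $K_y$ in the Hausdorff distance.
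\end{lem}

\begin{proof}
The convex sets $K_x$ strictly increase with $x\in[y_0,y_1]$. By \eqref{eq:Qstrict}, $q(x)=Q(K_x)$ is strictly decreasing. Let $x\neq x'$ and $\lambda\in(0,1)$. Convexity of $\Lambda_0$ gives $\lambda K_x+(1-\lambda)K_{x'}\subseteq K_{\lambda x+(1-\lambda)x'}$, so that
\[
\dist(t,K_{\lambda x+(1-\lambda)x'})\le\lambda\dist(t,K_x)+(1-\lambda)\dist(t,K_{x'}).
\]
The two distances on the right differ with positive probability, and $\ell$ is increasing and strictly convex. Hence $q$ is strictly convex. Choose $p$ such that $-p/(1-p)$ is a subgradient of $q$ at $y$. Then $y$ is the unique minimizer of $(1-p)q(x)+px$.

For non-empty compact $A\subseteq T$, put $J(A)=(1-p)Q(A)+p\max_A\Lambda_0$. With $x=\max_A\Lambda_0$ we have $A\subseteq K_x$. So $J(A)\ge(1-p)q(x)+px$, with equality only if $A=K_x$. Thus $K_y$ is the unique minimizer of the continuous function $J$. By \eqref{eq:reduced}, an efficient set of actions minimizes $J$ among sets with at most $\#W$ points. Since finite sets are dense, these minima tend to $J(K_y)$. The claim follows by compactness.
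\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
In each case we choose a level $y$ and take $p$ from Lemma~\ref{lem:limit}. If the claim failed, there would be a sequence of efficient equilibria $(\pi_k,\alpha_k)$ with $\#W\to\infty$ and without overreaction. We derive a contradiction. Note that $\kdown_w=0$ for all used words, because $\cG=\Delta(W)$.

(a) Let $T=[t_-,t_+]$. After a reflection, we may assume that \eqref{eq:ray} fails for $\theta=1$ and some $z\in[\apool,t_+)$. The integral is continuous in $z$, so we may take $z>\apool$. For $C=[z,t_+]$ we then have $\Gamma_C(z)<0$. Also $\alpha_C>z$, since $\Lambda_C'(z)<0$.

Let $y=\Lambda_0(z)\in(y_0,y_1)$. Then $K_y$ is an interval of positive length with right endpoint $z$. By Lemma~\ref{lem:limit}, the two largest points of $\alpha_k(W)$ both tend to $z$. Let $w_k$ be a word with the largest action. For large $k$ it is informative and, by Lemma~\ref{lem:synonyms}, has no synonym. Its cell tends to $C$, so $\Lambda_{w_k}\to\Lambda_C$ uniformly on $T$. Therefore $\Gamma_{w_k}(\alpha_k(w_k))\to\Gamma_C(z)<0$ and $\alpha_{C(w_k)}\to\alpha_C>z$. The latter shows that $\kex_{w_k}>0$ for large $k$. By Theorem~\ref{thm:direction}(ii), the receiver overreacts to $w_k$.

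(b) Translate so that $\apool=\E[t]=0$, which is an interior point of $T$. The function $\E[\norm{t}^2-V\mid t/\norm{t}]$ of the direction is bounded, has mean zero and does not vanish almost surely. Approximating the indicator of the set where it is positive, we find a continuous function $\chi$ from the unit sphere to $[0,1]$ with
\[
\E\big[\chi(t/\norm{t})\,(\norm{t}^2-V)\big]>0 .
\]
For $a>0$, let $\Pi$ be the projection onto the ball of radius $a$ around the origin. Define a continuous function by $\chi_a(s)=\chi(s/\norm{s})\min\{1,\norm{s}/a\}$ and $\chi_a(0)=0$. By dominated convergence, we can fix $a$ so small that the ball lies in the interior of $T$ and
\[
I=\E\big[\chi_a(\Pi t)\big(\norm{t-\Pi t}^2-\Lambda_0(\Pi t)\big)\big]>0 .
\]
This ball is $K_y$ for $y=V+a^2\in(y_0,y_1)$.

Put $s_k(t)=\alpha_k(\pi_k(t))$. Almost surely, this is a point of $\alpha_k(W)$ nearest to $t$. The nearest point in the ball is unique, so Lemma~\ref{lem:limit} gives $s_k(t)\to\Pi t$ almost surely. Hence
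\[
I_k=\E\big[\chi_a(s_k)\big(\norm{t-s_k}^2-\Lambda_0(s_k)\big)\big]\to I .
\]
Let $Z_k$ be the union of the cells of used words with $\alpha_k(w)=\alpha_{C(w)}$. Any other used word is informative and has $\kex_w>0$. As there is no overreaction, Theorem~\ref{thm:direction}(ii) gives $\Gamma_w(\alpha_k(w))\ge0$ for such a word. Its cell contributes $-m_w\chi_a(\alpha_k(w))\Gamma_w(\alpha_k(w))\le0$ to $I_k$. Thus
\begin{equation}\label{eq:Ik}
I_k\le\E\big[\mathbf 1_{Z_k}\norm{t-s_k}^2\big].
\end{equation}
On $Z_k$ the actions are centroids, so $\E[\mathbf 1_{Z_k}(t-s_k)\cdot s_k]=0$. The bounded functions $(t-s_k)\cdot s_k$ converge almost surely to $(t-\Pi t)\cdot\Pi t=a\norm{t-\Pi t}$. It follows that $\E[\mathbf 1_{Z_k}\norm{t-\Pi t}]\to0$. Since $T$ is bounded, the right-hand side of \eqref{eq:Ik} tends to zero as well. This contradicts $I>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
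Sufficiency follows from Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:priors}(b). Necessity for $L=1$ is Theorem~\ref{thm:necessity}(a). For a uniform prior and quadratic loss, let $\rho(\theta)$ be the distance from $\apool$ to the boundary of $T$ in direction $\theta$. The conditional expectation in Theorem~\ref{thm:necessity}(b) equals $\frac L{L+2}\rho(\theta)^2$. As $\rho$ is continuous, this is almost surely constant only if $T$ is a ball.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Choose $\varepsilon>0$ with $\ell(\varepsilon)<\Lambda_0(\apool)$. The function $Q$ vanishes only at $T$. By compactness there is $\delta>0$ such that $Q(A)<\delta$ implies $\dist(t,A)\le\varepsilon$ for all $t\in T$. By \eqref{eq:reduced}, an efficient equilibrium satisfies
\[
(1-\pup)\,Q(\alpha(W))\le\min_{\#A\le\#W}Q(A)+\pup\,\ell(\diam T).
\]
So $Q(\alpha(W))<\delta$ if $\pup$ is small and $\#W$ is large, uniformly in $\cG$. Every used word then has $\Lambda_w(\alpha(w))\le\ell(\varepsilon)<\Lambda_0(\alpha(w))$, and Theorem~\ref{thm:direction} excludes overreaction.
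\end{proof}

\begin{proof}[Calculations for Examples~\ref{ex:disc} and \ref{ex:interval}]
In each case we exhibit $G^*\in\cG$ such that the stated interpretation is a best reply to $G^*$, and $G^*$ charges only words whose actions have maximal norm. Then $G^*$ is a worst case, and the interpretation is $\aex$.

\emph{Example~\ref{ex:disc}.} The central cell is a regular $N$-gon with inradius $\frac14$ and centroid $0$. The outer cells have a common mass $m$. Their centroids lie on the rays through their actions, at a common distance $c$ from the origin. We have $V=\frac12$, and as $N\to\infty$,
\[
Nm\to\tfrac{15}{16},\qquad c\to\tfrac7{10},\qquad\E_{C(w)}[\norm{t}^2]\to\tfrac{17}{32}.
\]
Let $G^*$ be uniform on the outer words, and set $\frac p{1-p}=Nm(2c-1)$, which tends to $\frac38$. The best reply to an outer word then has norm $mc/(m+m(2c-1))=\frac12$, as required. For such a word, $\kdown_w=0$ and $\norm{\beta_w(\kup_w)}=mc/(m+\frac p{1-p})\to0$. By \eqref{eq:gain}, the gain vanishes at a point of the path whose norm tends to $(\frac{17}{32}-\frac12)/\frac75=\frac5{224}$. By Proposition~\ref{prop:replies}, this point is $\aint(w)$ for large $N$, and $w$ is irregular.

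\emph{Example~\ref{ex:interval}(a).} Take $G^*=(\frac12,\frac12)$. Both cells have $\E_C[t^2]=V$. By \eqref{eq:gain} the gain is non-negative along both paths, so both words are regular. Since $\Gup(w_-)=\frac12=G^*(w_-)$, the two replies to $w_-$ agree.

\emph{Example~\ref{ex:interval}(b).} Put $a=\frac{1-p}4<\frac1{12}$. The centroids $c_w$ are $\pm\frac18$ and $\pm\frac38$. The numbers $G^*(w)=\frac{1-p}{4p}\big(\frac{|c_w|}a-1\big)$ are positive and sum to one, and the best reply to $G^*$ takes the values $\pm a$. An outer cell has $\E_C[t^2]-V=\frac7{48}-\frac1{12}=\frac1{16}$. Hence $\Gamma_w(\aex(w))=\frac34a-\frac1{16}<0$. As $\kex_w>0=\kdown_w$, Theorem~\ref{thm:direction}(ii) gives overreaction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bauch(2023)]{Bauch}
Bauch, G. (2023). Underreaction and dynamic inconsistency in communication games under noise. arXiv:2311.12496.

\bibitem[Berger(1985)]{Berger}
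Berger, J.~O. (1985). \emph{Statistical Decision Theory and Bayesian Analysis}, 2nd ed. Springer.

\bibitem[Blume et~al.(2007)]{BBK}
Blume, A., O.~J. Board and K. Kawamura (2007). Noisy talk. \emph{Theoretical Economics} 2, 395--440.

\bibitem[Crawford and Sobel(1982)]{CS}
Crawford, V.~P. and J. Sobel (1982). Strategic information transmission. \emph{Econometrica} 50, 1431--1451.

\bibitem[Dworczak and Smolin(2026)]{DS}
Dworczak, P. and A. Smolin (2026). Robust trust. Working paper.

\bibitem[Epstein and Schneider(2003)]{ES03}
Epstein, L.~G. and M. Schneider (2003). Recursive multiple-priors. \emph{Journal of Economic Theory} 113, 1--31.

\bibitem[Epstein and Schneider(2008)]{ES08}
Epstein, L.~G. and M. Schneider (2008). Ambiguity, information quality, and asset pricing. \emph{Journal of Finance} 63, 197--228.

\bibitem[Gilboa and Schmeidler(1989)]{GS}
Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.

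\bibitem[Gr\"unwald and Halpern(2007)]{GH}
Gr\"unwald, P.~D. and J.~Y. Halpern (2007). A game-theoretic analysis of updating sets of probabilities. arXiv:0711.3235.

\bibitem[J\"ager et~al.(2011)]{JMR}
J\"ager, G., L.~P. Metzger and F. Riedel (2011). Voronoi languages: Equilibria in cheap-talk games with high-dimensional types and few signals. \emph{Games and Economic Behavior} 73, 517--537.

\bibitem[Kellner and Le~Quement(2018)]{KL}
Kellner, C. and M.~T. Le~Quement (2018). Endogenous ambiguity in cheap talk. \emph{Journal of Economic Theory} 173, 1--17.

\bibitem[Lim(2026)]{Lim}
Lim, C. (2026). Partially identified ambiguity. arXiv:2602.07634.

\bibitem[Lim and Park(2026)]{LP}
Lim, C. and Y. Park (2026). Dynamically consistent statistical decisions. arXiv:2607.10519.

\bibitem[Lloyd(1982)]{Lloyd}
Lloyd, S.~P. (1982). Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory} 28, 129--137.

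\bibitem[Pires(2002)]{Pires}
Pires, C.~P. (2002). A rule for updating ambiguous beliefs. \emph{Theory and Decision} 53, 137--152.

\bibitem[Sion(1958)]{Sion}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.

\bibitem[Stein(1981)]{Stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.

\end{thebibliography}

\end{document}
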